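# Sharp Lower Bounds on Revenue from a Single Sampled Reserve Price

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sivan, Syrgkanis and Tamuz showed that a single item, offered at a price drawn from the distribution of the highest value, earns at least a $1/e$ fraction of the geometric expectation of that value. We extend their theorem to every finite downward-closed market with at most $k$ winners, including combinatorial auctions with arbitrary, arbitrarily correlated valuations. The VCG mechanism with one anonymous reserve, computed from one sampled profile, earns at least a $1/\Gamma_k$ fraction of the geometric expectation of the optimal welfare. The constant is explicit: $\Gamma_1=e$, $\Gamma_2=e^2/2$, and $\Gamma_k=\ln k+\ln\ln k+2+o(1)$. For every $k$ it is the best possible for an anonymous reserve, even when the distribution is known. No Bayesian incentive compatible, interim individually rational mechanism can lower it by more than $1+o(1)$.

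When the expected welfare is finite we prove a strictly stronger bound. It gives the exact worst-case revenue of the sampled reserve at every ratio $c\in(0,1)$ of geometric to ordinary expectation. For a single item, the guaranteed share of welfare tends to $1/2$ as $c\to1$, in place of $1/e$.

## 1 Introduction

Suppose that a seller has several goods, and that the buyers' valuations come from an arbitrary joint distribution. She has seen one earlier profile of valuations, and she may name one reserve price that applies to everybody. Which price should she name, and how much revenue can she count on?

Sivan, Syrgkanis and Tamuz [12] gave an answer for a single item in terms of the geometric expectation $\mathbb G[X]=\exp(\mathbb E[\ln X])$. Their main theorem says that a price drawn from the distribution of the highest value $V_{\max}$ earns at least $\mathbb G[V_{\max}]/e$. The equal-revenue distribution shows that $e$ cannot be replaced by a smaller constant. We strengthen the theorem in two other ways: we allow general markets, and we find the exact dependence of the revenue on concentration.

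**A sharp fraction of the geometric expectation.** Let $W$ be the optimal welfare in a downward-closed market with at most $k$ winners. We split the welfare of the sampled profile into $k$ marginal values, and pick one of them as the reserve with probability proportional to its size. With this reserve, VCG earns at least $\mathbb G[W]/\Gamma_k$ (Theorem 1), where
$$\Gamma_1=e,\qquad \Gamma_2=e^2/2,\qquad \Gamma_3\approx4.27,\qquad \Gamma_k=\ln k+\ln\ln k+2+o(1).$$
For $k$ identical units and unit-demand buyers, it suffices to post the reserve as a price. The case $k=1$ is the theorem of [12].

**Exact dependence on concentration.** Suppose that $\mathbb E[W]<\infty$, and let $c=\mathbb G[W]/\mathbb E[W]$. Theorem 1 then gives a strictly larger bound, which is exact for our reserve at every $k$ and every $c\in(0,1)$. This improves on [12] even for their own market and price. On their power-law example with exponent $4$, the guaranteed share of welfare rises from $0.35$ to $0.42$. Theorem 2 gives the corresponding exact bound for the best anonymous reserve.

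**Why this reserve?**

1. It uses one sample, and needs neither independence nor regularity.
2. Knowing the whole distribution does not allow any anonymous reserve to improve on $\Gamma_k$ in the worst case (Theorem 3).
3. Every Bayesian incentive compatible, interim individually rational mechanism loses a factor of at least $\ln k+\ln\ln k+1-o(1)$ in the worst case (Theorem 4). We do not close the remaining additive gap of $1+o(1)$.

**Related Work.** The closest results are those of [12] and of Tamuz [13]. Tamuz proved the $1/e$ bound for one buyer, and showed that the monopoly price earns a $1-2^{4/3}(1-c)^{1/3}$ fraction of the mean. Our proof keeps their idea of applying Jensen's inequality to a product of value and quantile. Elmachtoub, Gupta and Hamilton [5] compare the monopoly revenue with the mean for one buyer under moment conditions, and truncated equal-revenue distributions are known to be extremal in such problems (see also [3]). We therefore claim no novelty for the case $k=1$ of Theorem 2.

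Pricing from one sample goes back to Dhangwatnotai, Roughgarden and Yan [4]. Kleer, van Leeuwaarden and Noordenbos [6] find the exact share of the mean that a sampled price earns from one $\lambda$-regular buyer. Kleinberg and Yuan [7] compare revenue with welfare for independent single-parameter buyers. These results restrict the shape of the distributions.

Our mechanism is an affine maximizer [10]. Likhodedov and Sandholm [8] used such mechanisms to obtain logarithmic revenue guarantees. Blumrosen and Dobzinski [2] penalize an allocation according to its number of winners, and raise any target revenue once the welfare reaches $H_n$ times the target, where $H_n$ is the $n$th harmonic number. Combining their mechanism with [12] gives $\mathbb G[W]/(eH_n)$. So a logarithmic bound already follows from earlier work. Ours is asymptotically better by a factor of $e$ when $k=n$, and its two leading terms are optimal.

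The extremal random variable behind $\Gamma_k$ comes from the work of Wang and Wang [14] and of Bernard, Jiang and Wang [1] on sums with given marginals. Lemma 2 is a version of their convex-order bound. We prove it directly, since our variables have infinite mean.

## 2 Definitions and Main Theorem

There are $n$ risk-neutral buyers with quasi-linear utilities, and a finite set of feasible allocations $a=(a_1,\dots,a_n)$. Buyer $i$ *wins* if her bundle $a_i$ is nonempty, and $|a|$ is the number of winners. We assume that $|a|\le k$ for every feasible $a$. We also assume downward closure: replacing any bundle by $\emptyset$ preserves feasibility.

Buyer $i$ has a valuation $V_i(\cdot)\ge0$ with $V_i(\emptyset)=0$, and the profile $(V_1,\dots,V_n)$ has an arbitrary joint distribution. The optimal welfare is $W=\max_a\sum_iV_i(a_i)$. Throughout, $W>0$ almost surely and $\mathbb E|\ln W|<\infty$, so that $0<\mathbb G[W]<\infty$. We call this a *$k$-winner market*.

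For a reserve $p>0$, put $B(a)=\sum_iV_i(a_i)-p|a|$. The mechanism $\mathrm{VCG}(p)$ selects a maximizer $a^*$ of $B$ with as many winners as possible, and charges buyer $i$
$$\max_{b:\,b_i=\emptyset}B(b)-\big(B(a^*)-V_i(a_i^*)\big).$$
Her utility is $B(a^*)-\max_{b:\,b_i=\emptyset}B(b)\ge0$, and the second term does not depend on her report. The mechanism is therefore dominant-strategy truthful and ex post individually rational. Losers pay nothing.

**Definition 1.** For $0\le j\le k$, let $w_j$ be the largest welfare of an allocation with at most $j$ winners. Let $\hat w$ be the least concave majorant of $w$ on $\{0,\dots,k\}$. The *marginal values* of the profile are $U_j=\hat w_j-\hat w_{j-1}$, for $1\le j\le k$.

**Lemma 1.** *We have $U_1\ge\dots\ge U_k\ge0$ and $\sum_jU_j=W$. The mechanism $\mathrm{VCG}(p)$ has exactly $\#\{j:U_j\ge p\}$ winners, and each pays at least $p$.*

*Proof.* The first two claims hold because $\hat w$ is concave, $\hat w\le W$, $\hat w_0=0$ and $\hat w_k=W$.

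Every allocation satisfies $B(a)\le w_{|a|}-p|a|$. An allocation attaining $w_j$ satisfies $B(a)\ge w_j-pj$, strictly if $|a|<j$. Hence $|a^*|$ is the largest maximizer of $w_j-pj$.

The largest maximizer of $\hat w_j-pj$ is $\ell=\#\{j:U_j\ge p\}$. It is an endpoint or a corner of $\hat w$, so $\hat w_\ell=w_\ell$. Since $w\le\hat w$, it is also the largest maximizer of $w_j-pj$.

For the payment of a winner $i$, take $b$ to be $a^*$ with her bundle removed. Then $B(b)=B(a^*)-V_i(a_i^*)+p$. ∎

Define
$$N(p)=\sum_{j=1}^k\mathbb P[U_j\ge p],\qquad R_p=p\,N(p).$$
By Lemma 1, the expected revenue of $\mathrm{VCG}(p)$ is at least $R_p$.

**Definition 2.** Draw an independent profile, with marginal values $U_j'$ and optimal welfare $W'$. Choose an index $j$ with probability $U_j'/W'$. The *sampled reserve* is $r=U_j'$.

**Example 1.** With $k$ identical units and unit-demand buyers, $U_j$ is the $j$th highest value. Here $R_p$ is exactly the revenue from posting the price $p$ while supplies last. When $k=1$, the sampled reserve is a draw from the distribution of $V_{\max}$.

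For an example with complements, take three items. One buyer values the whole set at $4$, and three others each want a different item at value $2$. Then $w=(0,4,4,6)$ and $U=(4,1,1)$. If this profile is the sample, the reserve is $4$ with probability $2/3$ and $1$ otherwise.

We now define the constant. For $t\in(0,1]$, write $\bar t=k-(k-1)t$ and
$$h(t)=\frac1t+\frac{k-1}{\bar t}=\frac{k}{t\,\bar t}.$$
Let $\tau$ be the smallest solution in $(0,1]$ of
$$(1-\tau)h(\tau)=\int_\tau^1h(t)\,dt,\qquad\text{equivalently}\qquad \frac1\tau-\frac1{\bar\tau}=\ln\frac{\bar\tau}{\tau}.\tag{1}$$
For $k\le2$ the function $h$ is strictly decreasing, so $\tau=1$. For $k\ge3$ it decreases up to $t_0=k/(2k-2)<1$ and then increases. The difference $\int_t^1h-(1-t)h(t)$ has derivative $-(1-t)h'(t)$, tends to $-\infty$ at $0$, and vanishes at $1$. It therefore has exactly one zero in $(0,1)$, and $\tau<t_0$. In all cases $h$ is decreasing on $(0,\tau]$.

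**Definition 3.** With $T$ uniform on $(0,1)$, let
$$D=h(\tau),\qquad Z_k=h(\min\{T,\tau\}),\qquad \Gamma_k=\mathbb G[Z_k].$$

Note that $Z_k\ge D\ge1$ and $\mathbb E[Z_k]=\infty$. Since $Z_1=1/T$, we have $\Gamma_1=e$. For $k\ge2$, integration by parts gives $\ln\Gamma_k=\ln D+\int_0^\tau(2-k/\bar t)\,dt$, that is,
$$\Gamma_k=\frac{e^{2\tau}}{\tau}\Big(\frac{\bar\tau}{k}\Big)^{1/(k-1)}.$$

To find its growth, put $u=1/\tau$. For $k\ge3$ we have $\bar\tau>k/2$, so (1) forces $u\to\infty$, and hence $\bar\tau/k\to1$. Equation (1) now reads $u=\ln k+\ln u+o(1)$, which gives $u=\ln k+\ln\ln k+o(1)$. Thus
$$\Gamma_k=ue^{2/u}\big(1+O(1/k)\big)=\ln k+\ln\ln k+2+o(1).$$

Call a random vector $(Q_1,\dots,Q_k)\in(0,k]^k$ *balanced* if the laws of its coordinates add up to Lebesgue measure on $(0,k]$.

**Lemma 2** (cf. [1, 14]). *Let $(Q_j)$ be balanced and let $Z=\sum_j1/Q_j$. If $\phi$ is concave and continuously differentiable on $[1,\infty)$, and $\phi'(z)\to0$ as $z\to\infty$, then $\mathbb E[\phi(Z)]\le\mathbb E[\phi(Z_k)]$.*

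*Proof.* Both variables are at least $1$. Let $\nu$ be the nonnegative measure on $(1,\infty)$ with $\nu((x,\infty))=\phi'(x)$. Then $\phi(z)=\phi(1)+\int(\min\{z,y\}-1)\,\nu(dy)$, so it suffices to show that
$$\mathbb E[\min\{Z,y\}]\le\mathbb E[\min\{Z_k,y\}]\qquad\text{for all }y.$$
For $y\le D$ the right side equals $y$, and we are done. Otherwise $y=h(t)$ for some $t<\tau$. Let $\psi(q)$ be the point of $[1/\bar t,1/t]$ nearest to $1/q$.

If some $Q_j\le t$, then $\sum_j\psi(Q_j)\ge1/t+(k-1)/\bar t=y$. If not, then $\psi(Q_j)\ge1/Q_j$ for all $j$. In both cases $\min\{Z,y\}\le\sum_j\psi(Q_j)$. Therefore
$$\mathbb E[\min\{Z,y\}]\le\int_0^k\psi=1+\ln\frac{\bar t}{t}+\frac{(k-1)t}{\bar t}=t\,h(t)+\int_t^1h.$$
By (1), the last expression equals $t\,h(t)+\int_t^\tau h+(1-\tau)D=\mathbb E[\min\{Z_k,y\}]$. ∎

**Theorem 1 (Main Theorem).** *In every $k$-winner market, the sampled reserve $r$ satisfies*
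$$\mathbb E_r[R_r]\ \ge\ \frac{\mathbb G[W]}{\Gamma_k}.\tag{2}$$
*If $\mathbb E[W]<\infty$, then for every $\mu\ge0$,*
$$\mathbb E_r[R_r]\ \ge\ \mathbb G\Big[\mu+\frac1{Z_k}\Big]\,\mathbb G[W]-\mu\,\mathbb E[W].\tag{3}$$
*For all sufficiently small $\mu>0$, the bound (3) is strictly larger than (2).*

*Proof.* We first give each marginal value a quantile. Let $\xi$ be uniform on $(0,1)$ and independent of the profile. Put $N^+(p)=\sum_j\mathbb P[U_j>p]$ and
$$Q_j=(1-\xi)N^+(U_j)+\xi N(U_j)\ \le\ N(U_j).$$
If $J$ is an independent uniform index, then $Q_J/k$ is the upper quantile of $U_J$ in its own distribution, with ties broken at random. Such a quantile is uniform on $(0,1)$, with or without atoms [11]. So $(Q_j)$ is balanced. Let $Z=\sum_j1/Q_j$.

By the Cauchy–Schwarz inequality, $W^2=(\sum_jU_j)^2\le Z\sum_jU_j^2Q_j$. The sample has the same law as the profile, so
$$\mathbb E_r[R_r]=\mathbb E\Big[\sum_j\frac{U_j}{W}\,U_jN(U_j)\Big]\ge\mathbb E\Big[\frac1W\sum_jU_j^2Q_j\Big]\ge\mathbb E\Big[\frac WZ\Big].\tag{4}$$

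The function $\phi(z)=-\ln(\mu+1/z)$ has derivative $1/(z+\mu z^2)$, which decreases to $0$. Jensen's inequality and Lemma 2 give
$$\mathbb E\Big[W\Big(\mu+\frac1Z\Big)\Big]\ge\mathbb G[W]\,\mathbb G\Big[\mu+\frac1Z\Big]\ge\mathbb G[W]\,\mathbb G\Big[\mu+\frac1{Z_k}\Big].\tag{5}$$
Together, (4) and (5) prove (3). With $\mu=0$ they prove (2), whether or not $\mathbb E[W]$ is finite.

Finally, the derivative of $\ln\mathbb G[\mu+1/Z_k]$ in $\mu$ is $\mathbb E[(\mu+1/Z_k)^{-1}]$. This tends to $\mathbb E[Z_k]=\infty$ as $\mu\downarrow0$, so the right side of (3) is strictly increasing near $0$. ∎

A seller who knows the distribution can aim for $R^*=\sup_pR_p$, the analogue of the monopoly revenue. To bound it, define
$$A_k(y)=\mathbb E[\min\{Z_k,y\}],\qquad G_k(y)=\mathbb G[\min\{Z_k,y\}]\qquad(y\ge D).$$
The function $A_k$ increases continuously from $D$ to $\infty$, while $G_k\le\Gamma_k$. For $y>D$, the derivative of $\ln(G_k/A_k)$ is $\mathbb P[Z_k>y]\,(1/y-1/A_k(y))<0$. So $G_k/A_k$ decreases continuously from $1$ to $0$. For $c\in(0,1]$, let $y_c$ be the point at which it equals $c$.

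**Theorem 2.** *In every $k$-winner market with $\mathbb E[W]<\infty$ and $\mathbb G[W]=c\,\mathbb E[W]$,*
$$R^*\ge\frac{\mathbb E[W]}{A_k(y_c)}.$$

*Proof.* Since $0<R^*\le\mathbb E[W]$, we may scale the valuations so that $R^*=1$. With $Q_j$ and $Z$ as in the previous proof, $U_jQ_j\le U_jN(U_j)\le1$. Hence $W\le Z$.

If $\mathbb E[W]\le D$, the claim holds because $A_k\ge D$. Otherwise choose $x>D$ with $A_k(x)=\mathbb E[W]$, and let
$$\phi(z)=\ln\min\{z,x\}-\frac{\min\{z,x\}}{x}.$$
This function is nondecreasing on $(0,\infty)$, is at least $\ln z-z/x$, and meets the conditions of Lemma 2. Therefore
$$\ln\mathbb G[W]-\frac{\mathbb E[W]}x\le\mathbb E[\phi(W)]\le\mathbb E[\phi(Z)]\le\mathbb E[\phi(Z_k)]=\ln G_k(x)-\frac{A_k(x)}x.$$
It follows that $\mathbb G[W]\le G_k(x)$, so $c\le G_k(x)/A_k(x)$. Thus $x\le y_c$, and $\mathbb E[W]\le A_k(y_c)$. ∎

## 3 Tightness of the Bounds

All our examples use a *digital good* with $k$ buyers. Each buyer has a scalar value $V_j$, and any set of buyers can be served. The marginal values are the sorted values, and $\mathrm{VCG}(p)$ earns exactly $R_p$.

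**Anonymous reserves.** We use the following theorem of Wang and Wang [14]. Suppose that a distribution has a monotone density on its support $[\alpha,\beta]$, and that its mean lies between $\alpha+(\beta-\alpha)/k$ and $\beta-(\beta-\alpha)/k$, endpoints included. Then there are $k$ random variables, each with this distribution, whose sum is constant.

**Theorem 3.** *For every $k\ge1$, the following hold for a digital good with $k$ buyers.*

*(a) There is a joint distribution with $R_p\le\mathbb G[W]/\Gamma_k$ for all $p>0$.*

*(b) For every $c\in(0,1)$, there is a joint distribution with $\mathbb G[W]=c\,\mathbb E[W]$ for which (3) is an equality at some $\mu>0$.*

*(c) For every $c\in(0,1]$, there is a joint distribution with $\mathbb G[W]=c\,\mathbb E[W]$ for which the bound of Theorem 2 is an equality.*

*Proof.* Following [14], we build a balanced vector with $\sum_j1/Q_j=Z_k$. When $T\le\tau$, set $Q_1=T$ and $Q_2=\dots=Q_k=\bar T$. The reciprocals add up to $h(T)$.

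The event $T>\tau$ can occur only for $k\ge3$. The reciprocal of a uniform variable on $[\tau,\bar\tau]$ has a decreasing density on $[\alpha,\beta]=[1/\bar\tau,1/\tau]$. Since $\bar\tau-\tau=k(1-\tau)$, equation (1) shows that its mean is
$$\frac{\ln(\bar\tau/\tau)}{k(1-\tau)}=\frac Dk=\alpha+\frac{\beta-\alpha}{k}.$$
So, conditionally on $T>\tau$, we can take each $Q_j$ uniform on $[\tau,\bar\tau]$ with $\sum_j1/Q_j=D$.

The densities of the $Q_j$ add up to $1$ on each of $(0,\tau)$, $(\tau,\bar\tau)$ and $(\bar\tau,k)$. The vector is therefore balanced.

(a) Take $V_j=1/Q_j$. Then $N(p)=\min\{k,1/p\}$, so $R_p\le1$. Also $W=Z_k$, so $\mathbb G[W]=\Gamma_k$.

(b) Each coordinate determines $Z_k$. Indeed $Z_k=\zeta(Q_j)$ for every $j$, where
$$\zeta(q)=\begin{cases}h(q),&0<q\le\tau,\\ D,&\tau<q\le\bar\tau,\\ h\big(\frac{k-q}{k-1}\big),&\bar\tau<q<k.\end{cases}$$
Fix $\mu>0$ and let $f(q)=q(1+\mu\zeta(q))$. This function is continuous and strictly increasing, because $q\,h(q)=k/\bar q$ is nondecreasing, and $\zeta$ is nondecreasing beyond $\tau$.

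Take $V_j=1/f(Q_j)$. Since the vector is balanced, $N(V_j)=Q_j$. Hence
$$W=\frac{Z_k}{1+\mu Z_k},\qquad \mathbb E_r[R_r]=\mathbb E\Big[\frac1W\sum_jV_j^2Q_j\Big]=\mathbb E\Big[\frac1{1+\mu Z_k}\Big]=1-\mu\,\mathbb E[W].$$
As $W(\mu+1/Z_k)=1$, this is equality in (3).

The ratio $\mathbb G[W]/\mathbb E[W]$ is continuous in $\mu$. It tends to $0$ as $\mu\to0$, since $\mathbb G[W]\le\Gamma_k$ and $\mathbb E[W]\to\infty$. It tends to $1$ as $\mu\to\infty$, since $1/(\mu+1)\le W\le1/\mu$. So it takes every value in $(0,1)$.

(c) Take $V_j=\min\{1,y_c/Z_k\}/Q_j$. These values are no larger than those in (a), so $R^*\le1$. The welfare is $\min\{Z_k,y_c\}$, which has mean $A_k(y_c)$ and geometric expectation $c\,A_k(y_c)$. ∎

**Arbitrary mechanisms.** The values in Theorem 3 are correlated, and a more elaborate mechanism could exploit this. Independent values show that little can be gained in the worst case.

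**Theorem 4.** *Consider a digital good with $k$ independent buyers, where $\mathbb P[V_j\ge v]=1/v$ for $v\ge1$. As $k\to\infty$, every Bayesian incentive compatible, interim individually rational mechanism earns at most*
$$\frac{\mathbb G[W]}{\ln k+\ln\ln k+1-o(1)}.$$

*Proof.* Let $x$ be a buyer's interim allocation rule, extended by $0$ below $1$. By Myerson's characterization [9], $x$ is nondecreasing, and her interim payment at almost every value $v$ is at most $\int_{[1,v]}t\,dx(t)$. Her expected payment is thus at most $\int t\,\mathbb P[V_j\ge t]\,dx(t)\le1$. So the revenue is at most $k$, and it remains to bound $\mathbb G[W]$ from below.

Let $\lambda(s)=\mathbb E[e^{-sV_1}]$, and let $\gamma$ be Euler's constant. The standard formula for the exponential integral gives
$$-\lambda'(s)=\int_1^\infty\frac{e^{-sv}}v\,dv=-\gamma-\ln s+\int_0^s\frac{1-e^{-v}}v\,dv\ \ge\ -\gamma-\ln s.$$
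Integrating, we get $1-\lambda(s)\ge s(1-\gamma-\ln s)$.

For $k\ge3$, let $L>1$ solve $e^L=kL$, and put $M=kL$. Then $L\ge\ln k+\ln\ln k$. With $\theta(y)=1-\gamma-\ln y$, the bound on $\lambda$ yields
$$\lambda(y/M)^k\le\exp\big(-y-y\,\theta(y)/L\big).$$
Since $V_1\ge1$, we also have $\lambda(y/M)^k\le e^{-y/L}$.

Now apply the identity $\ln z=\int_0^\infty(e^{-y}-e^{-zy})\,dy/y$ to $z=W/M$ and take expectations. Using the first bound for $y\le\sqrt M$ and the second for $y>\sqrt M$, we obtain
$$L\,\mathbb E\Big[\ln\frac WM\Big]\ \ge\ \int_0^{\sqrt M}\frac Ly\Big(e^{-y}-e^{-y-y\theta(y)/L}\Big)dy-\frac{L^2}{\sqrt M}.$$
The last term tends to $0$, because $M=e^L$. On the range of integration $\theta(y)\ge-L/2$, so by the mean value theorem the integrand is at most $|\theta(y)|e^{-y/2}$ in absolute value. By dominated convergence, the integral tends to $\int_0^\infty\theta(y)e^{-y}\,dy=1$. Hence
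$$\mathbb G[W]\ge M\Big(1+\frac{1-o(1)}L\Big)=k\,(L+1-o(1)).\qquad∎$$

## 4 Applications to Mechanism Design

**A single item.** For $k=1$ we have $W=V_{\max}$ and $1/Z_1=T$. For $c\in(0,1)$, the share of welfare guaranteed by (3) is
$$\rho(c)=\sup_{\mu\ge0}\Big\{c\,\frac{(1+\mu)^{1+\mu}}{e\,\mu^\mu}-\mu\Big\}.$$

**Corollary 1.** *Suppose that one item is for sale and $\mathbb G[V_{\max}]=c\,\mathbb E[V_{\max}]$ with $c\in(0,1)$. A price drawn from the distribution of $V_{\max}$ earns at least $\rho(c)\,\mathbb E[V_{\max}]$, and the factor $\rho(c)$ is best possible for this price. The function $\rho$ is given parametrically by*
$$c=\frac{1-e^{-s}}{s}\exp\Big(1-\frac{s}{e^s-1}\Big),\qquad \rho(c)=\frac1s-\frac1{e^s-1}\qquad(s>0).$$
*It satisfies $\rho(c)>c/e$, and $\rho(c)\to1/2$ as $c\to1$.*

*Proof.* The guarantee and the strict inequality follow from Theorem 1. By Theorem 3(b), the guarantee is attained by $W=1/(\mu+T)$ for a suitable $\mu$. Write $\mu=1/(e^s-1)$. This distribution has mean $s$, geometric expectation $(1-e^{-s})e^{1-\mu s}$, and revenue $1-\mu s$, which gives the parametrization.

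The expression for $c$ is continuous, is less than $1$, and tends to $0$ as $s\to\infty$. So $c\to1$ forces $s\to0$, and then $\rho(c)\to1/2$. ∎

**Additional bidders.** It is shown in [12] that a second price auction with a duplicate set of bidders earns a $2c/e$ share of the welfare. That share never exceeds $0.74$. The following bound tends to the full welfare as $c\to1$.

**Corollary 2.** *Under the assumptions of Corollary 1, a second price auction among the original buyers and an independent copy of them earns at least $2\rho(c)\,\mathbb E[V_{\max}]$.*

*Proof.* Let $W$ and $W'$ be the highest values in the two groups. The revenue is at least $\min\{W,W'\}$. With $Q_1$ as in the proof of Theorem 1, symmetry gives
$$\mathbb E[\min\{W,W'\}]=\mathbb E\big[W\,(N^+(W)+N(W))\big]=2\,\mathbb E[WQ_1].$$
Since $Q_1=1/Z$, the claim follows from (5). ∎

**Revenue and efficiency in combinatorial auctions.** An auction of $m$ items to $n$ buyers has at most $\min\{m,n\}$ winners. The next statement makes no claim about running time, since VCG requires exact optimization.

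**Corollary 3.** *Consider a combinatorial auction with arbitrary, arbitrarily correlated valuations, in which $\mathbb E[W]<\infty$ and $\mathbb G[W]=c\,\mathbb E[W]$. VCG with the sampled reserve obtains at least a $c/\Gamma_{\min\{m,n\}}$ fraction of both the optimal expected revenue and the optimal expected welfare.*

*Proof.* Its revenue is at least $c\,\mathbb E[W]/\Gamma_{\min\{m,n\}}$ by (2). By individual rationality, its welfare is at least its revenue, and the optimal revenue is at most $\mathbb E[W]$. ∎

**Few winners on average.** The same reserve does better when the number of winners is usually far below $k$. Let $\kappa=\mathbb E[\#\{j:U_j>0\}]\ge1$. This is the expected number of winners in a smallest optimal allocation.

**Corollary 4.** *Let $d\ge1$ solve $d=1+\ln(\kappa d)$. In every $k$-winner market,*
$$\mathbb E_r[R_r]\ge\frac{\mathbb G[W]}{d\,e^{1/d}}.$$
*The denominator equals $e$ when $\kappa=1$, and is $\ln\kappa+\ln\ln\kappa+2+o(1)$ as $\kappa\to\infty$.*

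*Proof.* In (4) we may replace $Z$ by $Z^+=\sum_{j:U_j>0}1/Q_j$. Jensen's inequality then gives $\mathbb E_r[R_r]\ge\mathbb G[W]/\mathbb G[Z^+]$.

Every term of $Z^+$ has $Q_j\le\kappa$. So for $y\ge1$,
$$\mathbb E[\min\{Z^+,y\}]\le\int_0^\kappa\min\{1/q,y\}\,dq=1+\ln(\kappa y).$$
For all $z>0$ we have
$$\ln z\le\ln d-1+\int_d^\infty\frac{\min\{z,y\}}{y^2}\,dy.$$
This is an identity for $z\ge d$, and the tangent bound at $d$ for $z<d$. Taking expectations,
$$\mathbb E[\ln Z^+]\le\ln d-1+\frac{2+\ln(\kappa d)}d=\ln d+\frac1d.$$
Finally, $d=1$ when $\kappa=1$, and $d=\ln\kappa+\ln\ln\kappa+1+o(1)$ as $\kappa\to\infty$. ∎
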